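# Robust shortest paths with time windows under a fixed budget of uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the shortest path problem with time windows in which at most $\Gamma$ travel times deviate from their nominal values. For fixed $\Gamma$, the label-setting algorithm of Pessoa, Di Puglia Pugliese, Guerriero and Poss (2015) solves it in pseudo-polynomial time. We ask whether the magnitude of the time data really matters, and show that it does not. When $\Gamma$ is a fixed integer and costs are ignored, a node carries $O(|A|^{2(\Gamma+1)^2})$ non-dominated labels, where $A$ is the set of arcs, whatever the travel times and windows. Hence, for fixed $\Gamma$, feasibility is decidable in strongly polynomial time. The problem with non-negative costs has a fully polynomial approximation scheme that respects the windows and the budget exactly. The quadratic exponent is necessary. Some instances have $\Omega(|A|^{\Gamma(\Gamma-1)/2})$ non-dominated labels, and under the Exponential Time Hypothesis the feasibility of a binary-encoded instance $I$ cannot be decided in time $f(\Gamma)|I|^{o(\Gamma^2)}$.

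**Keywords:** Time windows, Budgeted uncertainty, Label-setting algorithm, Approximation scheme, Exponential Time Hypothesis.

## 1 Introduction

Consider a directed graph $G=(N,A)$, possibly with parallel arcs, with an origin $o$ and a destination $d\neq o$. Each arc $a$ has a cost $\kappa_a$, a nominal travel time $\overline r_a$ and a deviation $\hat r_a$. Each node $i$ has a window $[\underline b_i,\overline b_i]$. These data are non-negative integers written in binary. We assume that $|A|\ge2$ and that every node is reachable from $o$, so that $|N|\le |A|+1$. Under travel times $r$, a path $p=(i_0,\dots,i_l)$ with $i_0=o$ and arcs $a_1,\dots,a_l$ serves its nodes at times

$$t_0=\underline b_o,\qquad t_j=\max(\underline b_{i_j},\,t_{j-1}+r_{a_j}),\quad j=1,\dots,l. \tag{1}$$

For an integer $\Gamma\ge1$, the budgeted uncertainty set $\mathcal U^\Gamma$ of Bertsimas and Sim [2] contains the vectors $r$ obtained from $\overline r$ by adding $\hat r_a$ on at most $\Gamma$ arcs. The path is *feasible* if $t_j\le\overline b_{i_j}$ for all $j$ and all $r\in\mathcal U^\Gamma$. Problem $\mathcal U^\Gamma$-$TWSP$ asks for a cheapest feasible path from $o$ to $d$. We also study the version without costs.

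ROBUST PATH WITH TIME WINDOWS ($\mathcal U^\Gamma$-$PTW$)

**Input:** Graph $G$, nodes $o$ and $d$, vectors $\overline r,\hat r,\underline b,\overline b$, and budget $\Gamma$.

**Question:** Is there a feasible path from $o$ to $d$?

With a single scenario this question is easy, because it is enough to reach each node as early as possible. With two arbitrary scenarios it is $\mathcal{NP}$-complete, since it contains the min-max shortest path problem [10]. Pessoa et al. [9] proved that $\mathcal U^\Gamma$-$PTW$ is strongly $\mathcal{NP}$-complete when $\Gamma$ belongs to the input. They also gave a label-setting algorithm for $\mathcal U^\Gamma$-$TWSP$ that runs in $O(\Gamma|A|B^{\Gamma+1})$, where $B=\max_i(\overline b_i-\underline b_i+1)$. Its labels store $\Gamma+1$ worst-case arrival times.

These results do not tell us whether a fixed budget behaves like one scenario or like two. In terms of the algorithm, *can the number of non-dominated vectors of arrival times be exponential when $\Gamma$ is fixed and $B$ is large?* One would expect so, since two additive criteria already produce exponentially many non-dominated paths [6]. We prove that it cannot.

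The same arrival times are used in robust vehicle routing to check and to generate routes [1, 8]. Apart from [9], the closest work we know is that of Füchsle et al. [5]. They find delay-robust routes in a timetable in polynomial time when the number of delays is constant. In their model every connection is listed in the input with its departure time, so an arrival time has polynomially many possible values. Here an arrival time is a sum along a path and may take exponentially many values. We know of no earlier polynomial algorithm for $\mathcal U^\Gamma$-$PTW$ with fixed $\Gamma$.

**Contributions and structure of the paper** We obtain three results.

1. For fixed $\Gamma$ and zero costs, the largest possible number of non-dominated labels at a node is $O(|A|^{2(\Gamma+1)^2})$ and $\Omega(|A|^{\Gamma(\Gamma-1)/2})$.
2. $\mathcal U^\Gamma$-$PTW$ can be solved with $|A|^{O(\Gamma^2)}$ additions and comparisons. If a feasible path exists, one of cost at most $1+\epsilon$ times the optimum can be found with $|A|^{O(\Gamma^2)}\epsilon^{-O(\Gamma)}$ arithmetic operations.
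3. Under the Exponential Time Hypothesis (ETH), no algorithm for binary-encoded instances has an exponent $o(\Gamma^2)$, even on series-parallel graphs.

Section 2 recalls the robust labels. Section 3 proves the upper bound through an exchange of subpaths, and Section 4 derives the algorithms. The two lower bounds are in Section 5, with one numerical verification left to Appendix A. Section 6 concludes.

## 2 Robust labels

### 2.1 Labels and dominance

Splicing two paths may create cycles, so we work with walks. A node or an arc of a walk always means one occurrence of it. We write $p[u,z]$ for the part of $p$ between $u$ and $z$, and $pq$ for a concatenation. The cost and the nominal length of $q$ are $\kappa(q)$ and $\overline r(q)$.

Let $L^g(q)$ be $\overline r(q)$ plus the sum of the $g$ largest deviations on $q$, or of all of them if $q$ has fewer than $g$ arcs. Then

$$L^g(qq')=\max_{0\le h\le g}\ \big(L^{g-h}(q)+L^{h}(q')\big). \tag{2}$$

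Unrolling (1), as in [9, Remark 2], and maximizing over $r$ shows that a path $p$ is feasible if and only if

$$\underline b_u+L^\Gamma(p[u,z])\le\overline b_z\qquad\text{for all nodes $u,z$ of $p$ with $u$ not after $z$.} \tag{3}$$

For walks that start at $o$, we take (3) as the definition of feasibility. The *label* of a walk $p$ from $o$ to $v$ is $y(p)=(\kappa(p),\tau^0(p),\dots,\tau^\Gamma(p))$, where

$$\tau^g(p)=\max_{u\in p}\ \big(\underline b_u+L^g(p[u,v])\big) \tag{4}$$

is the latest arrival time with at most $g$ deviations. This is the label of [9], except that we keep formula (4) when $g$ exceeds the number of arcs of $p$. By (2), the extension along an arc $a=(v,j)$ satisfies

$$\tau^g(pa)=\max\big(\underline b_j,\ \tau^g(p)+\overline r_a,\ \tau^{g-1}(p)+\overline r_a+\hat r_a\big), \tag{5}$$

where the last term is absent for $g=0$. If $p$ is feasible, then $pa$ is feasible exactly when $\tau^\Gamma(pa)\le\overline b_j$.

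Labels are compared componentwise. Formula (5) shows that $y(p)\le y(pa)$, and that $y(p)\le y(p')$ implies $y(pa)\le y(p'a)$. Hence, *deleting a cycle from a feasible walk leaves a feasible walk whose label and nominal length are no larger*. A label is *non-dominated at $v$* if it is minimal among the labels of the feasible paths from $o$ to $v$. Equal labels are counted once.

### 2.2 Two inequalities

The next lemma compares the delay added by a prefix in different situations. Its second part is the well-known submodularity of the sum of the $\Gamma$ largest elements.

**Lemma 1.** *For any walk $q_1q_2q_3$ and any $g\le\Gamma$,*

1. $L^g(q_1q_2)-L^g(q_2)\le L^\Gamma(q_1q_2)-L^\Gamma(q_2)$,
2. $L^\Gamma(q_1q_2q_3)-L^\Gamma(q_2q_3)\le L^\Gamma(q_1q_2)-L^\Gamma(q_2)$.

*Proof.* Let $\nu_\theta(q)$ be the number of arcs of $q$ whose deviation exceeds $\theta$. Then $L^g(q)=\overline r(q)+\int_0^\infty\min(g,\nu_\theta(q))\,d\theta$, and therefore

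$$L^g(q_1q_2)-L^g(q_2)=\overline r(q_1)+\int_0^\infty\min\big(\nu_\theta(q_1),\,(g-\nu_\theta(q_2))^+\big)\,d\theta .$$

The right-hand side is non-decreasing in $g$ and does not increase when arcs are appended to $q_2$. $\square$

## 3 Number of non-dominated labels

We attach to each path a short description that records no nominal length. We then show that this description determines a non-dominated label.

### 3.1 Signatures

Let $p$ be a feasible path from $o$ to $v$. We select some of its nodes, breaking ties arbitrarily.

Let $s$ attain the maximum in (4) for $g=\Gamma$. If $u$ precedes $s$, part 1 of Lemma 1 gives

$$L^g(p[u,v])-L^g(p[s,v])\le L^\Gamma(p[u,v])-L^\Gamma(p[s,v])\le\underline b_s-\underline b_u ,$$

so the term of $u$ in (4) is at most that of $s$ for every $g\le\Gamma$. For each $g=0,\dots,\Gamma$ we can thus choose a node $s_g$ of $p[s,v]$, with $s_\Gamma=s$, such that

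$$\tau^g(p)=\underline b_{s_g}+L^g(p[s_g,v]). \tag{6}$$

We also choose a node $e_g$ of $p[s,v]$ whose deadline is the tightest when $g$ deviations occur after $s$:

$$L^g(p[s,z])-\overline b_z\le L^g(p[s,e_g])-\overline b_{e_g}\qquad\text{for all } z\in p[s,v]. \tag{7}$$

The nodes $s_0,\dots,s_\Gamma,e_0,\dots,e_\Gamma,v$ are the *anchors* of $p$. Listed with repetitions in their order along $p$, they cut $p[s,v]$ into $2\Gamma+2$ *pieces*, some of which may be empty. The *profile* of a piece is the sorted list of its $\Gamma$ largest deviations, padded with zeros. The *signature* of $p$ consists of:

- the tuple $(s_0,\dots,s_\Gamma,e_0,\dots,e_\Gamma)$ and the order of its entries along $p$;
- the profile and the cost of each piece.

### 3.2 Exchanging subpaths

Two paths with the same signature can be unrelated before $s$. A piece of one may then violate its windows when inserted in the other, even if it is shorter than the piece it replaces. The next lemma finds a run of consecutive pieces for which the replacement is safe.

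**Lemma 2.** *Let $p$ and $q$ be feasible paths from $o$ to $v$ with the same signature. Then at least one of the following holds:*

1. *$\tau^g(p)=\tau^g(q)$ for all $g=0,\dots,\Gamma$;*
2. *possibly after interchanging $p$ and $q$, there is a feasible walk $p^*$ from $o$ to $v$ with $y(p^*)\le y(p)$ and $\overline r(p^*)<\overline r(p)$.*

*Proof.* For each anchor $x$, let $\delta(x)=\overline r(p[s,x])-\overline r(q[s,x])$. In particular, $\delta(s)=0$. The $\Gamma$ largest deviations of a concatenation are determined by the profiles of its parts. We therefore have the following rule.

> **(R)** Let $x,x'$ be anchors with $x$ not after $x'$. Replacing $p[x,x']$ by $q[x,x']$ inside any walk preserves its cost and subtracts $\delta(x')-\delta(x)$ from $L^g$, for every $g\le\Gamma$.

Applying (6) to both paths, we obtain

$$\tau^g(q)=\tau^g(p)-\delta(v)+\delta(s_g). \tag{8}$$

If $\delta$ vanishes on all anchors, the first alternative holds. Otherwise, let $w$ be an anchor that minimizes $\delta$ and $w'$ one that maximizes it. Interchanging $p$ and $q$ changes the sign of $\delta$, so we may suppose that $w$ precedes $w'$. Define

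$$p^*=p[o,w]\;q[w,w']\;p[w',v],$$

and call these three subwalks the first, middle and last parts of $p^*$. We have $\kappa(p^*)=\kappa(p)$ and $\overline r(p^*)=\overline r(p)-(\delta(w')-\delta(w))<\overline r(p)$.

**Label of $p^*$** We bound each term $\underline b_u+L^g(p^*[u,v])$ of (4). If $u$ is in the last part, the term is the same as for $p$. If $u$ is in the first part, it is smaller than for $p$, by (R). If $u$ is in the middle part, (R) and (8) give

$$
\begin{aligned}
\underline b_u+L^g(p^*[u,v])&=\underline b_u+L^g(q[u,v])+\delta(v)-\delta(w')\\
&\le\tau^g(p)+\delta(s_g)-\delta(w')\ \le\ \tau^g(p),
\end{aligned}
$$

because $w'$ maximizes $\delta$. Hence $y(p^*)\le y(p)$.

**Comparison with node $s$** Let $x$ be an anchor. Let $\pi$ be a walk that follows one of the two paths from $s$ to $x$, and continues to $v$ through pieces taken from either path. We claim that

$$\underline b_u+L^\Gamma(\pi[u,z])\le\underline b_s+L^\Gamma(\pi[s,z])\qquad\text{for all } u\in\pi[s,x],\ z\in\pi[x,v]. \tag{9}$$

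Consider first $z=v$. If $\pi$ follows the same path throughout, (9) holds by the choice of $s$. By (R), replacing pieces after $x$ changes both sides by the same amount, so (9) holds for every $\pi$ when $z=v$. For any other $z$, part 2 of Lemma 1 yields

$$L^\Gamma(\pi[s,z])-L^\Gamma(\pi[u,z])\ge L^\Gamma(\pi[s,v])-L^\Gamma(\pi[u,v])\ge\underline b_u-\underline b_s .$$

**Feasibility of $p^*$** We check (3) for each pair $u,z$. If both nodes lie in the same part, the inequality is inherited from $p$ or $q$. If $u$ is in the first part and $z$ in the last, it follows from (R) and the feasibility of $p$. Two cases remain.

Suppose that $u$ is in the middle part and $z$ in the last. Apply (9) with $x=w'$ and $\pi=q[s,w']\,p[w',v]$, and then (R):

$$\underline b_u+L^\Gamma(p^*[u,z])\le\underline b_s+L^\Gamma(\pi[s,z])=\underline b_s+L^\Gamma(p[s,z])-\delta(w')\le\overline b_z .$$

The last step uses the feasibility of $p$ and $\delta(w')\ge\delta(s)=0$.

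Suppose finally that $u$ is in the first part and $z$ in the middle. If $u$ comes after $s$, then (9) with $x=w$ and $\pi=p^*[s,v]$ shows that the inequality for $(u,z)$ follows from the one for $(s,z)$. We may thus assume that $u\in p[o,s]$. By (2) and (R), there is a $g\le\Gamma$ with

$$L^\Gamma(p^*[u,z])=L^{\Gamma-g}(p[u,s])+L^g(q[s,z])+\delta(w).$$

Property (7) of path $q$, followed by (R), gives

$$L^g(q[s,z])-\overline b_z\le L^g(q[s,e_g])-\overline b_{e_g}=L^g(p[s,e_g])-\delta(e_g)-\overline b_{e_g}.$$

Combining these two relations and using (2) again, we obtain

$$\underline b_u+L^\Gamma(p^*[u,z])-\overline b_z\le\Big(\underline b_u+L^\Gamma(p[u,e_g])-\overline b_{e_g}\Big)+\Big(\delta(w)-\delta(e_g)\Big).$$

The first bracket is non-positive because $p$ is feasible. The second is non-positive because $w$ minimizes $\delta$. $\square$

Let $K\le|A|$ be the number of distinct positive deviations.

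**Theorem 1.** *For every integer $C\ge0$, the number of non-dominated labels of cost at most $C$ at any node is at most*

$$\Lambda=\left[(2\Gamma+2)\,|N|\,(C+1)\binom{K+\Gamma}{\Gamma}\right]^{2\Gamma+2}.$$

*In particular, for fixed $\Gamma$ and zero costs, it is $O(|A|^{2(\Gamma+1)^2})$.*

*Proof.* Represent each such label at $v$ by a feasible path that has this label and the least possible nominal length. Suppose that two representatives $p$ and $q$ share a signature.

In the second alternative of Lemma 2, deleting the cycles of $p^*$ gives a feasible path of smaller nominal length than $p$ whose label is at most $y(p)$. Since $y(p)$ is non-dominated, the two labels are equal, which contradicts the choice of $p$. So the first alternative holds. Then $y(p)$ and $y(q)$ differ at most in their costs, and they coincide because both are non-dominated.

It remains to count signatures. There are at most $|N|^{2\Gamma+2}$ tuples and $(2\Gamma+2)!$ orders. Each of the $2\Gamma+2$ pieces has at most $\binom{K+\Gamma}{\Gamma}$ profiles and $C+1$ costs. $\square$

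## 4 Label-setting algorithm

We use the algorithm of [4, 9], with the dominance test performed when a label is selected. Given a cost bound $C$, a queue initially holds the label of the empty path at $o$. The following step is repeated until the queue is empty.

Remove a lexicographically smallest label $y$. Discard it if some permanent label $y'$ at the same node satisfies $y'\le y$. Otherwise, make $y$ permanent, extend it along all outgoing arcs by (5), and insert the feasible extensions of cost at most $C$.

**Theorem 2.** *The label-setting algorithm finds all non-dominated labels of cost at most $C$, with a path for each, using $|A|^{O(\Gamma^2)}(C+1)^{O(\Gamma)}$ additions and comparisons.*

*Proof.* Say that a walk is *covered* if some permanent label at its last node is at most its own label. We claim that when $y$ is selected, every feasible walk $p$ of cost at most $C$ with $y(p)$ lexicographically smaller than $y$ is covered.

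Otherwise, let $p'$ be the shortest uncovered prefix of $p$. Some label $y'\le y(p')$ at the last node of $p'$ has entered the queue: either the initial label, or an extension of the label covering the previous prefix. As $y'\le y(p)$, it was selected before $y$, and $p'$ has been covered since then. This contradiction proves the claim.

It follows that only non-dominated labels become permanent, each at most once. By Theorem 1, at most $|A|\Lambda+1$ labels enter the queue. Each requires $O(\Gamma(\Lambda+\log|A|))$ operations if the queue is a heap. The stated bound follows from $\binom{K+\Gamma}{\Gamma}\le(|A|+1)^\Gamma$. When the queue is empty, the argument of the claim shows that every feasible path of cost at most $C$ is covered. Paths are recovered from predecessor pointers. $\square$

No time computed by the algorithm exceeds $\max_i\overline b_i+\max_a(\overline r_a+\hat r_a)$. Setting all costs and $C$ to zero answers the question of the introduction.

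**Corollary 1.** *$\mathcal U^\Gamma$-$PTW$ can be solved with $|A|^{O(\Gamma^2)}$ additions and comparisons. For fixed $\Gamma$, it is solvable in strongly polynomial time.*

With arbitrary costs, even the deterministic problem is $\mathcal{NP}$-hard. However, Theorem 2 is pseudo-polynomial in the costs alone, and costs can be rounded without affecting feasibility. We use the classical scaling technique for constrained shortest paths [7].

**Corollary 2.** *For $0<\epsilon\le1$, one can find a feasible path of cost at most $1+\epsilon$ times the optimum, or establish that no feasible path exists, with $|A|^{O(\Gamma^2)}\epsilon^{-O(\Gamma)}$ arithmetic operations. For fixed $\Gamma$, $\mathcal U^\Gamma$-$TWSP$ thus has a fully polynomial approximation scheme.*

*Proof.* For each value $c$ taken by the arc costs, delete the arcs that cost more than $c$. Give the others cost $\kappa'_a=\lfloor\kappa_a|N|/(\epsilon c)\rfloor$, or $\kappa'_a=0$ if $c=0$. Every path now costs at most $C=\lfloor|N|^2/\epsilon\rfloor$, so Theorem 2 finds a feasible path from $o$ to $d$ that minimizes $\kappa'$, if there is one. Return the path of least original cost among those found.

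Let $q$ be an optimal path and $c$ its largest arc cost. If $c=0$, the corresponding run is exact. Otherwise, it returns a path $p$ with

$$\kappa(p)\le\frac{\epsilon c}{|N|}\big(\kappa'(p)+|N|\big)\le\frac{\epsilon c}{|N|}\kappa'(q)+\epsilon c\le(1+\epsilon)\kappa(q).\qquad\square$$

**Remark 1.** *In the variable budgeted model considered in [9], a path with $k$ arcs must be feasible for the budget $\gamma(k)$, where $\gamma$ is non-decreasing. Both corollaries extend to this model when $\gamma$ takes its values in $\{1,\dots,\Gamma\}$. For each $k<|N|$, apply them with budget $\gamma(k)$ to the layered graph that represents the walks with $k$ arcs. Deleting cycles from the walk obtained cannot increase the budget that it must withstand.*

## 5 Lower bounds

The exponent in Theorem 1 is quadratic because a signature has $O(\Gamma)$ pieces with $\Gamma$ deviations each. We show that this reflects a real difficulty.

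Both constructions use the following gadget. Fix a base $n\ge2$. A *block* with $D$ digits and parameters $(\alpha,\beta,\theta)$ is a series of $D$ bundles of $n$ parallel arcs. Arc $j\in\{0,\dots,n-1\}$ of the $\ell$-th bundle has

$$\overline r=\alpha\,j\,n^{D-\ell},\qquad\hat r=\theta+\beta\,(n-1-j)\,n^{D-\ell}.$$

A path through the block spells a number $x\in\{0,\dots,n^D-1\}$ in base $n$, most significant digit first. Its nominal length is $\alpha x$. Its deviations are at least $\theta$, and their total *excess* over $\theta$ is $\beta(n^D-1-x)$.

### 5.1 Instances with many labels

**Theorem 3.** *For all $\Gamma,n\ge2$, there is an instance with zero costs and $n\binom\Gamma2+\Gamma$ arcs that has $n^{\binom\Gamma2}$ non-dominated labels at $d$.*

*Proof.* Let $M=2\Gamma n^\Gamma$ and take nodes $o=u_\Gamma,u_{\Gamma-1},\dots,u_0=d$. Join $u_\Gamma$ to $u_{\Gamma-1}$ by $\Gamma$ arcs in series, each with nominal time $0$ and deviation $2\Gamma M$. For $1\le g<\Gamma$, join $u_g$ to $u_{g-1}$ by a block with $g$ digits and parameters $(1,2,2gM)$. Set $\underline b_{u_h}=(\Gamma^2-h^2)M$, and $\underline b=0$ at the other nodes. Choose $\overline b$ so large that all paths are feasible.

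The $n^{\binom\Gamma2}$ paths from $o$ to $d$ correspond to the vectors $(x_1,\dots,x_{\Gamma-1})$ that they spell. On each path, the nominal length and all the excesses add up to less than $M$.

Fix $g\ge1$. In (4), the terms of the nodes other than $u_0,\dots,u_\Gamma$ are at most that of $o$. The term of $u_h$ is less than

$$(\Gamma^2-h^2)M+2ghM+M=\big(\Gamma^2+g^2-(g-h)^2+1\big)M,$$

whereas the term of $u_g$ is at least $(\Gamma^2+g^2)M$. The maximum is therefore attained at $u_g$. The $g$ largest deviations after $u_g$ lie between $u_g$ and $u_{g-1}$. Hence, for constants $c_g$ independent of the path,

$$\tau^g=c_g-x_g+\sum_{h<g}x_h\quad(1\le g<\Gamma),\qquad\tau^\Gamma=c_\Gamma+\sum_{h<\Gamma}x_h .$$

Suppose that the label of $x$ is at most that of $x'$. Components $1,\dots,\Gamma-1$ give $x_g\ge x'_g$ for all $g$, by induction. Component $\Gamma$ then forces $x=x'$. The labels are thus pairwise incomparable. $\square$

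### 5.2 Complexity of $\mathcal U^\Gamma$-$PTW$

Theorem 3 only concerns algorithms that enumerate labels. To cover all algorithms, we reduce from the following problem.

CLIQUE

**Input:** A simple undirected graph $F$ on the vertices $0,\dots,n-1$ and an integer $k\le n$.

**Question:** Does $F$ contain $k$ pairwise adjacent vertices?

Unless ETH fails, CLIQUE cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$ [3]. We store $k$ vertices as the digits of $O(\sqrt k)$ numbers. The next lemma, proved in Appendix A, lets the windows compare these numbers with a budget of only $O(\sqrt k)$.

**Lemma 3.** *Let $n\ge2$, $D\ge1$, $m>\lambda\ge1$ and $\Gamma=D+\lambda+1$. Consider a chain of $m$ blocks with $D$ digits, each preceded by a single arc. In time polynomial in $n$, $D$ and $m$, one can choose travel times, deviations and windows such that the path spelling $(x_1,\dots,x_m)$ is feasible if and only if*

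$$x_{i-\lambda}\le x_i,\qquad i=\lambda+1,\dots,m. \tag{10}$$

To turn these inequalities into equalities, we store each number together with its complement. Füchsle et al. [5] use complementary pairs in the same spirit, with one selected value per pair. Here a pair holds $\sqrt k$ values, and complementarity has to be enforced one digit at a time.

**Theorem 4.** *Unless ETH fails, no algorithm solves every binary-encoded instance $I$ of $\mathcal U^\Gamma$-$PTW$ in time $f(\Gamma)|I|^{o(\Gamma^2)}$ with $f$ computable, even when $G$ is series-parallel.*

*Proof.* Take an instance of CLIQUE. By adding vertices adjacent to all others and increasing $k$ accordingly, we may assume that $k=D^2$ with $D\ge2$. This multiplies $k$ by at most four. We may also assume that $F$ has an edge. Build the chain of Lemma 3 with

$$\lambda=2D,\qquad T=2k+\binom k2,\qquad m=\lambda T,\qquad\Gamma=3D+1 .$$

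Divide it into $T$ *rounds* of $\lambda$ consecutive blocks. Denote the numbers spelled in a round by $\xi_1,\eta_1,\dots,\xi_D,\eta_D$, and their $\ell$-th digits by $\xi_{c\ell}$ and $\eta_{c\ell}$. Condition (10) states that none of these numbers decreases from one round to the next.

**Tests** Each round carries one test, which involves two of its digits.

- The first $k$ rounds test $\xi_{c\ell}+\eta_{c\ell}=n-1$, one round for each pair $(c,\ell)$, in order of non-decreasing $\ell$.
- The next $\binom k2$ rounds, called *central*, test that $\xi_{c\ell}$ and $\xi_{c'\ell'}$ are adjacent in $F$, one round for each two distinct pairs $(c,\ell)$ and $(c',\ell')$.
- The last $k$ rounds repeat the first $k$ tests in reverse order.

To impose a test, replace its round by copies placed in parallel, one for each pair of values that passes the test. In each copy, keep only the corresponding arc in the two tested bundles. Copies inherit all travel times, deviations and windows. The resulting graph $G$ is series-parallel and has $O(k^3n^3)$ arcs. Its feasible paths from $o$ to $d$ spell exactly the sequences that satisfy (10) and pass every test.

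**From a clique to a path** In every round, let the $k$ digits $\xi_{c\ell}$ list the vertices of the clique in the same order, and set $\eta_{c\ell}=n-1-\xi_{c\ell}$. All tests are passed, and (10) holds with equality.

**From a path to a clique** Fix $c$, and let $J_\ell$ be the interval of rounds from the first to the second complementarity test of $(c,\ell)$, both included. Then $J_1\supseteq\dots\supseteq J_D$, and $J_D$ contains the central rounds. We show by induction on $\ell$ that $\xi_{c\ell}$ and $\eta_{c\ell}$ are constant on $J_\ell$.

On $J_\ell$, the more significant digits of $\xi_c$ and $\eta_c$ are constant by the induction hypothesis. Since the two numbers never decrease, neither do their $\ell$-th digits. These digits add up to $n-1$ at both ends of $J_\ell$, so both are constant.

The $k$ digits $\xi_{c\ell}$ therefore keep their values throughout the central rounds, whose tests show that they form a clique.

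The instance is built in time polynomial in $n$, and $\Gamma^2\le16k$. An algorithm as in the statement would thus solve CLIQUE in time $f'(k)n^{o(k)}$ for a computable $f'$. $\square$

An approximation algorithm must find a feasible path whenever one exists. Under ETH, the order of the exponent of $|A|$ is thus optimal in Corollary 2 as well, whatever the approximation ratio.

## 6 Concluding remarks

For a fixed budget, the robust problem with time windows has the same status as the deterministic one. Feasibility is strongly polynomial, and the cost admits a fully polynomial approximation scheme. Both properties fail for two arbitrary scenarios unless $\mathcal P=\mathcal{NP}$.

Large time data do affect the degree of the polynomial. When $B$ is polynomially bounded, the bound of [9] has an exponent linear in $\Gamma$. The same is true of Theorem 1 when the number $K$ of distinct deviations is bounded. For unrestricted data, the exponent is $\Theta(\Gamma^2)$, unconditionally for the number of labels and under ETH for the problem itself. We have not determined the leading constant in the exponent of the number of labels, which lies between $1/2$ and $2$.

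## A Proof of Lemma 3

Let $X=n^D$, $M=X^{m+\lambda}$ and $H=(m+\lambda+1)M$. Let $u_0=o$, and let $u_i$ be the last node of block $i$, so that $u_m=d$. The single arc that precedes a block has nominal time $0$ and deviation $H$. Block $i$ has parameters

$$(\alpha,\beta,\theta)=(X^{m-i},\ X^{m-i+\lambda},\ iM).$$

The windows are given by $\underline b_{u_0}=0$ and

$$
\begin{aligned}
\underline b_{u_j}&=\underline b_{u_{j-1}}+(m-j+1)M, && 1\le j\le m,\\
\overline b_{u_i}&=\underline b_{u_{i-\lambda-1}}+(\lambda+1)H+D\,iM+X^{m-i+\lambda+1}-1, && \lambda<i\le m.
\end{aligned}
$$

All other lower bounds are $0$. All other upper bounds equal $\underline b_{u_m}+\sum_a(\overline r_a+\hat r_a)$, and are never violated. These numbers have $O(mD\log n)$ bits.

Let $p$ spell $(x_1,\dots,x_m)$. In block $j$, its nominal length $X^{m-j}x_j$ and its excess $E_j=X^{m-j+\lambda}(X-1-x_j)$ are both less than $M$. Its deviations in that block therefore lie in $[jM,(j+1)M)$ and are smaller than $H$.

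Fix $i>\lambda$. We compute $\tau^\Gamma(p[o,u_i])$ from (4). Only the nodes $u_0,\dots,u_i$ need to be considered, because the term of any other node is at most that of $o$. For every $\theta\ge0$, the $\Gamma$ largest deviations of a walk add up to at most $\Gamma\theta+\sum_a(\hat r_a-\theta)^+$, where the sum runs over the arcs of the walk (see [2]). Taking $\theta=iM$, we obtain for $0\le j\le i$

$$\underline b_{u_j}+L^\Gamma(p[u_j,u_i])\le U_j:=\underline b_{u_j}+\sum_{h=j+1}^{i}X^{m-h}x_h+\Gamma\,iM+(i-j)(H-iM)+E_i .$$

Equality holds for $j^*=i-\lambda-1$. Indeed, the $\Gamma$ largest deviations of $p[u_{j^*},u_i]$ are those of its $\lambda+1$ single arcs and of the $D$ arcs of block $i$. Moreover,

$$U_j-U_{j-1}=(i-\lambda-j)M-X^{m-j}x_j$$

is positive for $j\le j^*$ and non-positive for $j>j^*$. Hence $\tau^\Gamma(p[o,u_i])=U_{j^*}$.

Write $S=X^{m-i+\lambda}$ and $\rho=\sum_{h=i-\lambda+1}^{i}X^{m-h}x_h$. Since $0\le x_h\le X-1$, we have $0\le\rho\le S-1$. Substituting the definitions gives

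$$U_{j^*}-\overline b_{u_i}=S\,(x_{i-\lambda}-x_i)+\rho-(S-1).$$

This quantity is at most $0$ if $x_{i-\lambda}\le x_i$, and at least $1$ otherwise. The path is thus feasible exactly when (10) holds. In particular, the path spelling $(0,\dots,0)$ is feasible, which shows that all windows are non-empty. $\square$
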